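\documentclass[10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\CW}{C_{\mathsf{Wyner}}}
\allowdisplaybreaks

\begin{document}
\title{The R\'enyi Divergence--Rate Function of Wyner's Common Information Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Wyner's problem, two terminals use common randomness of rate $R$ to simulate a correlated source. The R\'enyi common information is the least rate at which the order-$\alpha$ R\'enyi divergence between the simulated and target distributions vanishes. We determine the smallest divergence per symbol at every rate. Our single-letter formula holds for every finite order $\alpha\neq0$, every $R>0$, and every memoryless source on standard Borel alphabets, with no moment or regularity assumption. On finite alphabets it also holds for $\alpha=\pm\infty$. The converse is valid at each blocklength. The formula yields the corresponding limit, with an explicit error bound, for finite Markov and hidden Markov sources with positive transition probabilities. For a Gaussian pair we evaluate it at all negative orders, and show that the unnormalized divergence of these orders decays exponentially as soon as the rate exceeds Wyner's common information.
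\end{abstract}

\section{Introduction}

How well can two separated terminals imitate a correlated source if they share less randomness than the task requires? Wyner \cite{Wyner} found how much it requires. For a source $\pi=\pi_{XY}$ on a finite alphabet, the normalized relative entropy between the simulated and target distributions can be driven to zero at rates above
\begin{equation}
\CW(\pi)=\min_{P_{XY}=\pi,\;X-W-Y}I(XY;W),
\end{equation}
and at no smaller rate.

Yu and Tan \cite{YT18} replaced the relative entropy by the R\'enyi divergence of order $\alpha$. They showed that the threshold is still $\CW$ for $\alpha\in(0,1]$, with exponential decay above it. They also stated this for $\alpha\in(1,2]$, but later replaced that statement by upper and lower bounds \cite{YT20c}. In \cite{YT20} they identified the threshold at $\alpha=\infty$ with the exact common information of Kumar, Li, and El Gamal \cite{KLE}. Yu \cite{Yu24} determined the thresholds of orders above one for the doubly symmetric binary source. He also gave an upper bound for negative orders and conjectured that it is tight. More recently he found the threshold at $\alpha=\infty$ for Gaussian sources \cite{Yu26g} and for all finite sources \cite{Yu26}.

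These results locate the rate at which the divergence reaches zero. In channel resolvability, where the channel is fixed in advance, the divergence has been studied as a function of the rate \cite{YT19,Yu25}. In Wyner's problem the two channels are part of the design, and we know of only partial information about this function. The exponential strong converse of \cite{YT18} gives a lower bound, \cite{Yu24} gives an upper bound for negative orders on finite alphabets, and the case of no common randomness is related to a dependence measure of Lapidoth and Pfister \cite{LP}.

\subsection{Main Contributions}

We determine the whole function. Theorem~\ref{thm:main} extends the main theorem of \cite{YT18}, as corrected in \cite{YT20c}, from one rate to all rates, from orders in $(0,1]$ to all real nonzero orders, and, for the normalized divergence, from finite alphabets to arbitrary standard Borel alphabets. Two parts of it need most of the work.

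The first is the range $\alpha>1$. Below the threshold an optimal code need not reproduce even the single-letter marginal of the source. Its divergence is the larger of two terms, one for the ensemble average and one for individual codewords. We show that one auxiliary variable single-letterizes both. The tool for this is the opposite-order coupling of Yu \cite{Yu26}. We then dualize both terms. The dual form describes the optimal truncation of the random code, and it is lower semicontinuous, so it passes to arbitrary alphabets.

The second is the range $\alpha<0$ on infinite alphabets. Here the simulated distribution must not be too small anywhere, so the tails of the source cannot be discarded. We handle them by an expansion in a weighted norm.

Theorem~\ref{thm:gauss} treats Gaussian sources. For these, the conclusion of \cite{YT18}, including exponential decay, holds at every negative order.

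Several other ingredients are borrowed. The converse for $\alpha\le1$ combines the tensorization of the relaxed Wyner common information \cite{SG} with a change of measure in the style of Tyagi and Watanabe \cite{TW}. Truncated codes come from \cite{YT18}. Achievability for negative orders on finite alphabets is due to Yu \cite{Yu24}, and we include a short proof.

\subsection{Notation}

Logarithms are natural, $[t]^+=\max\{t,0\}$, and $H_2$ is the binary entropy function. We write $Z=(X,Y)$ and $\calZ=\calX\times\calY$. All alphabets, including that of an auxiliary variable $W$, are standard Borel. The set of distributions on $\calX$ is $\calP(\calX)$. The set of distributions of $(W,X,Y)$ with $X-W-Y$ is $\calP^*$. For $P\in\calP^*$, let
\[
\calC(P):=\{V_{WXY}:V_{WX}=P_{WX},\ V_{WY}=P_{WY}\}.
\]

For $\alpha\in(0,\infty]$, $D_\alpha$ is the usual R\'enyi divergence \cite{EH}, and $D=D_1$ is the relative entropy. Put
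\[
c_\alpha:=\Big|\frac{\alpha}{1-\alpha}\Big|,\qquad c_{\pm\infty}:=1,\qquad c_1:=\infty,
\]
with $\infty\cdot0=0$. For $\alpha\in[-\infty,0)$, $D_\alpha(P\|\pi):=-c_\alpha D_{1-\alpha}(\pi\|P)$. At every order, $|D_\alpha|$ is additive over products and satisfies data processing. For $\alpha<0$ we have $|D_\alpha|\le|D_{-\infty}|$.

We use the following standard variational relations \cite{EH}. For $0<\alpha<1$,
\begin{equation}
D_\alpha(P\|\pi)=\inf_Q\{D(Q\|\pi)+c_\alpha D(Q\|P)\}.\label{eq:V1}
\end{equation}
For $\alpha>1$ and every $Q$,
\begin{equation}
D(Q\|\pi)\le D_\alpha(P\|\pi)+c_\alpha D(Q\|P).\label{eq:V2}
\end{equation}
On a finite set with $P\ll\pi$, some $Q\ll P$ attains equality in \eqref{eq:V2}. Applying \eqref{eq:V2} at order $1-\alpha$ gives, for $\alpha<0$,
\begin{equation}
c_\alpha D(Q\|P)\le|D_\alpha(P\|\pi)|+D(Q\|\pi).\label{eq:V3}
\end{equation}

\subsection{Problem Formulation}

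A \emph{synthesis code} of blocklength $n$ and rate $R$ consists of a message $M$, uniform on $\{1,\dots,N\}$ with $N\le\e^{nR}$, and distributions $p_m$ on $\calX^n$ and $q_m$ on $\calY^n$. Its output distribution is
\begin{equation}
P_{Z^n}=\frac1N\sum_{m=1}^Np_m\times q_m .
\end{equation}
We study
\begin{equation}
\Delta_{n,\alpha}(R):=\inf|D_\alpha(P_{Z^n}\|\pi^n)|,
\end{equation}
where the infimum is over all such codes. The unnormalized and normalized R\'enyi common informations are
\begin{align}
T_\alpha&:=\inf\{R>0:\Delta_{n,\alpha}(R)\to0\},\\
\widetilde T_\alpha&:=\inf\{R>0:\tfrac1n\Delta_{n,\alpha}(R)\to0\}.
\end{align}
Clearly $\widetilde T_\alpha\le T_\alpha$.

\section{Main Results}

For a distribution $V=V_{WXY}$, define
\begin{align}
G_R(V)&:=D(V_Z\|\pi)+[I_V(Z;W)-R]^+\nonumber\\
&\phantom{:}=\max\{D(V_Z\|\pi),\,D(V\|V_W\times\pi)-R\}.\label{eq:G}
\end{align}
For $\alpha\in(0,1]$, let
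\begin{equation}
F_\alpha(R):=\inf_V\{G_R(V)+c_\alpha I_V(X;Y|W)\}.\label{eq:Fmid}
\end{equation}
For $\alpha\in(1,\infty]$, let
\begin{equation}
F_\alpha(R):=\inf_{P\in\calP^*}\max\{A_\alpha(P),\,B_\alpha(P)-R\},\label{eq:Fbig}
\end{equation}
where
\begin{align}
A_\alpha(P)&:=\inf_{S\in\calP^*}\{D_\alpha(S_Z\|\pi)+c_\alpha D(P\|S)\},\\
B_\alpha(P)&:=\inf_{\substack{\widehat S\in\calP^*\\ \widehat S_W=P_W}}\{\E D_\alpha(\widehat S_{Z|W}\|\pi)+c_\alpha D(P\|\widehat S)\}.
\end{align}
Here $S$ and $\widehat S$ have the same alphabets as $P$, and the expectation is over $W\sim P_W$. For $\alpha\in[-\infty,0)$, let
\begin{equation}
F_\alpha(R):=\sup_{Q:\,D(Q\|\pi)<\infty}\{c_\alpha\gamma_Q(R)-D(Q\|\pi)\},\label{eq:Fneg}
\end{equation}
where
\begin{equation}
\gamma_Q(R):=\inf_{V:\,V_Z=Q,\;I_V(Z;W)\le R}I_V(X;Y|W).
\end{equation}
We write $F_\alpha(R;\pi)$ when the source needs to be shown.

\begin{thm}[Divergence--Rate Function]\label{thm:main}
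Let $\pi$ be any distribution on a product of two standard Borel spaces. Let $\alpha\in\mathbb R\setminus\{0\}$ and $R>0$. Then $\Delta_{n,\alpha}(R)\ge nF_\alpha(R)$ for every $n$, and
\begin{equation}
\lim_{n\to\infty}\frac1n\Delta_{n,\alpha}(R)=F_\alpha(R)\in[0,\infty].\label{eq:main}
\end{equation}
If $\calX$ and $\calY$ are finite, the same holds for $\alpha=\pm\infty$. In that case $|\calW|\le|\calZ|+3$ suffices at every order, and for $\alpha\in(1,\infty]$,
\begin{equation}
F_\alpha(R)=\inf_{P\in\calP^*}\max_{V\in\calC(P)}\{G_R(V)-c_\alpha I_V(X;Y|W)\},\label{eq:minmax}
\end{equation}
with $W$ finite.
\end{thm}

\begin{rem}
By \eqref{eq:Fmid} and \eqref{eq:minmax}, all positive orders are governed by the single functional $G_R(V)+\frac{\alpha}{1-\alpha}I_V(X;Y|W)$. Below order one, the coupling of $X$ and $Y$ given $W$ is chosen in favour of the code. Above order one, it is chosen against the code.
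\end{rem}

\begin{rem}
The threshold does not determine the function. If $X=Y$ is finite and $\alpha\ge1$, then
\[
F_\alpha(R)=\min_Q\{D(Q\|\pi)+[H(Q)-R]^+\}.
\]
The threshold is $H(\pi)$, whereas $F_\alpha(0^+)=-\log\max_z\pi(z)$.
\end{rem}

The converse part of Theorem~\ref{thm:main} is proved in Sections~\ref{sec:low} and~\ref{sec:high}, and the achievability part in Appendix~\ref{app:ach}. The next two corollaries are proved in Appendix~\ref{app:cor}.

The first identifies the zeros of $F_\alpha$. For finite alphabets, let $\Gamma_\alpha:=\CW(\pi)$ if $\alpha\in(0,1]$. For the other orders let
\begin{align*}
\Gamma_\alpha&:=\inf\{B_\alpha(P):P\in\calP^*,\ P_Z=\pi\},&&\alpha>1,\\
\Gamma_\alpha&:=\sup_Q\inf\{R\ge0:c_\alpha\gamma_Q(R)\le D(Q\|\pi)\},&&\alpha<0,
\end{align*}
with $W$ finite. These are the upper bounds of \cite{YT20c,Yu24}; for $\alpha>1$ this follows from Lemma~\ref{lem:dual} below. It is known that $T_\alpha\le\Gamma_\alpha$ for every $\alpha\ne0$ on finite alphabets \cite[Theorem~1]{Yu24}.

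\begin{cor}\label{cor:zero}
For finite alphabets, $\alpha\in[-\infty,\infty]\setminus\{0\}$ and $R>0$, we have $F_\alpha(R)=0$ if and only if $R\ge\Gamma_\alpha$. Hence $T_\alpha=\widetilde T_\alpha=\Gamma_\alpha$.
\end{cor}

The second concerns sources with memory.

\begin{cor}\label{cor:mem}
Let $\pi^{(n)}$ be the $n$-letter marginal of a stationary process on a finite alphabet $\calZ$. Suppose that for some $b\ge1$ and all $n,k$,
\begin{equation}
b^{-1}\pi^{(n)}\times\pi^{(k)}\le\pi^{(n+k)}\le b\,\pi^{(n)}\times\pi^{(k)}.\label{eq:mix}
\end{equation}
Define $\Delta_{n,\alpha}$ with $\pi^{(n)}$ in place of $\pi^n$. Then for $\alpha\in[-\infty,\infty]\setminus\{0\}$ and $R>0$ the following limit exists, and for every $k$,
\[
\Big|\lim_{n\to\infty}\frac1n\Delta_{n,\alpha}(R)-\frac1kF_\alpha(kR;\pi^{(k)})\Big|\le\frac{\log b}{k}.
\]
\end{cor}

Condition \eqref{eq:mix} holds for a stationary finite Markov chain with positive transition probabilities, and for its output through any memoryless channel.

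Our last result is proved in Appendix~\ref{app:gauss}.

\begin{thm}[Gaussian Sources at Negative Orders]\label{thm:gauss}
Let $\pi$ be a bivariate Gaussian distribution with correlation coefficient $\rho\in(0,1)$. Let $C=\frac12\log\frac{1+\rho}{1-\rho}$ be its Wyner common information. For every $\alpha\in[-\infty,0)$, the following hold.
\begin{enumerate}
\item[(i)] If $0<R\le C$, then $\frac1n\Delta_{n,\alpha}(R)$ converges to
\begin{equation}
\sup_{v\ge0}\{c_\alpha\log\cosh(v+C-R)-\log\cosh v\}.\label{eq:gauss}
\end{equation}
For $\alpha=-\infty$ this equals $C-R$.
\item[(ii)] If $R>C$, then $\Delta_{n,\alpha}(R)\to0$ exponentially fast.
\end{enumerate}
In particular, $T_\alpha=\widetilde T_\alpha=C$.
\end{thm}

\section{Converse Proof of Theorem~\ref{thm:main} for Orders at Most One}\label{sec:low}

The alphabets in this section are arbitrary. We write $G_R(V;\tau)$ for \eqref{eq:G} with $\pi$ replaced by $\tau$.

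\begin{lem}\label{lem:single}
Fix a code of rate $R$ and a distribution $Q_{Z^n}$ with $D(Q_{Z^n}\|P_{Z^n})<\infty$. There is a distribution $V$ such that
\begin{align}
D(Q_{Z^n}\|P_{Z^n})&\ge nI_V(X;Y|W),\label{eq:s1}\\
D(Q_{Z^n}\|\tau^n)&\ge nG_R(V;\tau)\quad\text{for all }\tau\in\calP(\calZ).\label{eq:s2}
\end{align}
\end{lem}

\begin{IEEEproof}
Put $Q_{MZ^n}=Q_{Z^n}P_{M|Z^n}$, and let $J$ be an independent index, uniform on $\{1,\dots,n\}$. Let $V$ be the law under $Q$ of $(W,Z_J)$, where $W=(M,J,Z^{J-1})$. By the chain rule,
\begin{align*}
D(Q_{Z^n}\|P_{Z^n})&=D(Q_{MZ^n}\|P_{MZ^n})\\
&\ge\sum_j\E_QD(Q_{Z_j|MZ^{j-1}}\|P_{Z_j|MZ^{j-1}}).
\end{align*}
Each $P_{Z_j|MZ^{j-1}}$ is a product distribution on $\calX\times\calY$. So the $j$th term is at least $I_Q(X_j;Y_j|MZ^{j-1})$, which gives \eqref{eq:s1}.

Superadditivity and convexity of relative entropy give
\begin{equation}
D(Q_{Z^n}\|\tau^n)\ge nD(V_Z\|\tau).\label{eq:s3}
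\end{equation}
The chain rule and $I_Q(M;Z^n)\le nR$ give
\begin{align}
nD(V\|V_W\times\tau)&=D(Q_{MZ^n}\|Q_M\times\tau^n)\nonumber\\
&\le D(Q_{Z^n}\|\tau^n)+nR.\label{eq:s4}
\end{align}
Together these are \eqref{eq:s2}.
\end{IEEEproof}

For $\alpha\in(0,1)$, insert Lemma~\ref{lem:single} with $\tau=\pi$ into \eqref{eq:V1}. This gives $D_\alpha(P_{Z^n}\|\pi^n)\ge nF_\alpha(R)$.

For $\alpha=1$, take $Q_{Z^n}=P_{Z^n}$. Then $I_V(X;Y|W)=0$ by \eqref{eq:s1}, and \eqref{eq:s2} gives the same bound.

For $\alpha\in[-\infty,0)$, we may assume that $|D_\alpha(P_{Z^n}\|\pi^n)|<\infty$. Let $D(Q\|\pi)<\infty$. Then $D(Q^n\|P_{Z^n})<\infty$ by \eqref{eq:V3}. Apply Lemma~\ref{lem:single} to $Q^n$ with $\tau=Q$. It gives $G_R(V;Q)=0$, that is, $V_Z=Q$ and $I_V(Z;W)\le R$. Hence $D(Q^n\|P_{Z^n})\ge n\gamma_Q(R)$. By \eqref{eq:V3},
\[
|D_\alpha(P_{Z^n}\|\pi^n)|\ge n\big(c_\alpha\gamma_Q(R)-D(Q\|\pi)\big).
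\]
Taking the supremum over $Q$ finishes the proof.

For finite $\calZ$ and $\alpha\le1$, the bound on $|\calW|$ follows from the support lemma \cite{CK}, applied to preserve $V_Z$, $H_V(Z|W)$ and $I_V(X;Y|W)$.

\section{Converse Proof of Theorem~\ref{thm:main} for Orders Above One}\label{sec:high}

Throughout this section $\alpha\in(1,\infty]$, so $c_\alpha\ge1$.

\subsection{Duality}

\begin{lem}\label{lem:dual}
If $\calW$ and $\calZ$ are finite and $P\in\calP^*$, then
\begin{align}
A_\alpha(P)&=\max_{V\in\calC(P)}\{D(V_Z\|\pi)-c_\alpha I_V(X;Y|W)\},\label{eq:dA}\\
B_\alpha(P)&=\max_{V\in\calC(P)}\{D(V\|V_W\times\pi)-c_\alpha I_V(X;Y|W)\}.\label{eq:dB}
\end{align}
\end{lem}

\begin{IEEEproof}
For $V\in\calC(P)$ and $S\in\calP^*$,
\[
D(V\|S)=I_V(X;Y|W)+D(P\|S).
\]
Together with \eqref{eq:V2} and data processing, this gives ``$\ge$'' in \eqref{eq:dA}. If $P_Z\not\ll\pi$, the choice $V=P$ shows that both sides are infinite. So assume that $P_Z\ll\pi$.

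Let $\Sigma$ be the support of $P$. Every $V\in\calC(P)$ is supported in $\Sigma$. On $\calP(\Sigma)$ consider
\[
\psi(V):=D(V_Z\|\pi)+c_\alpha H(V).
\]
This is $H_V(W|Z)+(c_\alpha-1)H(V)$ plus a linear function, so it is continuous and concave. Let $h$ range over the functions $h_1(w,x)+h_2(w,y)$. By the minimax theorem,
\[
\max_{V\in\calC(P)}\psi(V)=\inf_h\max_{V\in\calP(\Sigma)}\{\psi(V)+c_\alpha(\E_Vh-\E_Ph)\}.
\]
Let $S^h$ be the distribution on $\Sigma$ proportional to $\e^h$. Each $w$-section of $\Sigma$ is a product set, so $S^h\in\calP^*$. The expression in braces equals
\[
D(V_Z\|\pi)-c_\alpha D(V\|S^h)+c_\alpha D(P\|S^h)+c_\alpha H(P).
\]
By \eqref{eq:V2} and its equality case, the maximum of the first two terms is $D_\alpha(S^h_Z\|\pi)$. Finally, $H(P)-H(V)=I_V(X;Y|W)$ on $\calC(P)$. Subtracting $c_\alpha H(P)$ from both sides gives ``$\le$'' in \eqref{eq:dA}.

Both sides of \eqref{eq:dB} are $P_W$-averages of separate problems, one for each $w$. For each $w$, the required identity is \eqref{eq:dA} with a constant auxiliary variable.
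\end{IEEEproof}

Lemma~\ref{lem:dual} and \eqref{eq:G} show that, for finite $W$,
\begin{align}
&\max\{A_\alpha(P),B_\alpha(P)-R\}\nonumber\\
&\qquad=\max_{V\in\calC(P)}\{G_R(V)-c_\alpha I_V(X;Y|W)\}.\label{eq:both}
\end{align}

\subsection{Finite Alphabets}

Fix a code, and let $J$ be an independent uniform index. Put
\[
W=(M,J,X^{J-1},Y_{J+1}^n),
\]
and let $P^\circ$ be the law of $(W,X_J,Y_J)$ under the code. For $w_j=(m,j,x^{j-1},y_{j+1}^n)$,
\[
P^\circ(x_j,y_j|w_j)=p_m(x_j|x^{j-1})\,q_m(y_j|y_{j+1}^n).
\]
Thus $P^\circ\in\calP^*$, and $p_m(x^n)q_m(y^n)=\prod_jP^\circ(z_j|w_j)$. Conditional laws given null events are fixed arbitrarily, and we set $V(\cdot|w)=P^\circ(\cdot|w)$ whenever $P^\circ(w)=0$.

Take any $V\in\calC(P^\circ)$. Following \cite[Lemma~1]{Yu26}, define
\begin{equation}
Q(m,z^n):=\frac1N\prod_{j=1}^nV(z_j|w_j).
\end{equation}
The variable $y_1$ occurs only in the first factor, and summing it out turns that factor into $p_m(x_1)$. After that, $y_2$ occurs only in the second factor, and so on. In the same way we can sum out $x_n,x_{n-1},\dots$ in this order. Therefore
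\[
Q(m,x^j,y_j^n)=\frac1N\,p_m(x^{j-1})\,q_m(y_{j+1}^n)\,V(z_j|w_j).
\]
So $Q$ is a probability distribution, and $(W,Z_J)$ has law $V$ under $Q$. Taking expectations of logarithms of the product formulas gives
\begin{align*}
D(Q_{MZ^n}\|P_{MZ^n})&=nD(V\|P^\circ)=nI_V(X;Y|W),\\
D(Q_{MZ^n}\|Q_M\times\pi^n)&=nD(V\|V_W\times\pi).
\end{align*}
As in \eqref{eq:s3} and \eqref{eq:s4}, it follows that $D(Q_{Z^n}\|\pi^n)\ge nG_R(V)$. By \eqref{eq:V2} and data processing,
\[
D_\alpha(P_{Z^n}\|\pi^n)\ge n\{G_R(V)-c_\alpha I_V(X;Y|W)\}.
\]
Maximizing over $V$ and using \eqref{eq:both}, we obtain
\begin{equation}
\Delta_{n,\alpha}(R)\ge nF^{\rm fin}_\alpha(R)\ge nF_\alpha(R),\label{eq:fin}
\end{equation}
where $F_\alpha^{\rm fin}$ is \eqref{eq:Fbig} restricted to finite $W$. Appendix~\ref{app:ach} shows that $F_\alpha(R)$ is achievable. Hence $F^{\rm fin}_\alpha=F_\alpha$, which proves \eqref{eq:minmax}.

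For the cardinality bound, fix a finite $P$ and an $S$ with the same support that nearly attains $A_\alpha(P)$. The proof of Lemma~\ref{lem:dual} supplies such an $S$. Keep $P_{Z|W}$ and the ratios $S(w,z)/P(w)$ fixed, and vary $P_W$. The $|\calZ|+2$ numbers $S_Z(z)$, $D(P\|S)$ and $B_\alpha(P)$ are linear in $P_W$. By Carath\'eodory's theorem, they can be preserved with $|\calZ|+3$ values of $W$.

\subsection{Arbitrary Alphabets}\label{sec:cantor}

Every standard Borel space can be identified with a Borel subset of the Cantor space $\K=\{0,1\}^{\mathbb N}$. A Borel retraction of $\K$ onto that subset, applied at each terminal, preserves $\pi$ and increases no divergence. So neither $\Delta_{n,\alpha}$ nor $F_\alpha$ changes if we take $\calX=\calY=\K$.

The subscript $[j]$ denotes the image of a distribution under the map that keeps the first $j$ bits at each terminal. Spaces of distributions carry the weak topology.

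\begin{fact}\label{fact}
(i) For $\beta\ge1$, $D_\beta$ is jointly lower semicontinuous, and $D_\beta(P_{[j]}\|Q_{[j]})\uparrow D_\beta(P\|Q)$ \cite{EH}.

(ii) If $g_1\le g_2\le\cdots$ are lower semicontinuous on a compact metric space, then $\min\sup_jg_j=\sup_j\min g_j$.
\end{fact}

Part (ii) holds because nested nonempty compact sublevel sets have a common point.

By data processing and \eqref{eq:fin}, $\Delta_{n,\alpha}(R)\ge nF^{\rm fin}_\alpha(R;\pi_{[j]})$ for every $j$. It remains to show that
\begin{equation}
F_\alpha(R;\pi)\le\sup_jF^{\rm fin}_\alpha(R;\pi_{[j]}).\label{eq:lsc}
\end{equation}
Let $\Omega=\calP(\K)^6$, a compact metric space, with points $\omega=(p,q,\mu,\nu,\hat\mu,\hat\nu)$. For $\xi,\zeta\in\calP(\Omega)$ put $S_Z=\int\mu\times\nu\,d\zeta$ and
\begin{align*}
a_j&:=D_\alpha((S_Z)_{[j]}\|\pi_{[j]})+c_\alpha D(\xi\|\zeta)\\
&\qquad+c_\alpha\int D(p\times q\|\mu\times\nu)\,d\xi,\\
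b_j&:=\int D_\alpha((\hat\mu\times\hat\nu)_{[j]}\|\pi_{[j]})\,d\xi\\
&\qquad+c_\alpha\int D(p\times q\|\hat\mu\times\hat\nu)\,d\xi .
\end{align*}
The functions $g_j=\max\{a_j,b_j-R\}$ are lower semicontinuous on $\calP(\Omega)^2$ and increase with $j$.

Consider a triple $(P,S,\widehat S)$ for $\pi_{[j]}$ with finite $W$. Regard its conditional laws as laws on $\K$ by appending zeros. Map each $w$ to the point of $\Omega$ formed by its six conditional laws, and let $\xi$ and $\zeta$ be the images of $P_W$ and $S_W$. Then $D(\xi\|\zeta)\le D(P_W\|S_W)$, and the other terms are unchanged. Thus $\min g_j\le F_\alpha^{\rm fin}(R;\pi_{[j]})$.

Conversely, any $(\xi,\zeta)$ defines a triple for $\pi$ with $W=\omega$, namely $P=\xi\,p\,q$, $S=\zeta\,\mu\,\nu$ and $\widehat S=\xi\,\hat\mu\,\hat\nu$. By Fact~\ref{fact}(i) and monotone convergence, its value in \eqref{eq:Fbig} is $\sup_jg_j(\xi,\zeta)$. Now Fact~\ref{fact}(ii) gives \eqref{eq:lsc}, and the converse is complete.

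\section{Conclusion and Future Work}

We have determined the optimal normalized R\'enyi divergence in Wyner's problem at every positive rate and every finite nonzero order, for all memoryless sources on standard Borel alphabets. The infinite orders are covered for finite alphabets, and order $-\infty$ also for Gaussian sources.

Three questions are not answered here. We do not determine the exact exponent with which the divergence decays above the threshold. On infinite alphabets, we do not claim that $T_\alpha=\widetilde T_\alpha$ outside the setting of Theorem~\ref{thm:gauss}. Finally, we do not characterize the rate needed when a negative order and an order above one must be small for the same code.

\appendices

\section{Achievability Proof of Theorem~\ref{thm:main}}\label{app:ach}

We may assume that $F_\alpha(R)<\infty$. Put $N=\lfloor\e^{nR}\rfloor$.

\subsection{Orders in $(0,1]$}

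Fix $V$ with a finite objective in \eqref{eq:Fmid}. Draw $W^n(1),\dots,W^n(N)$ independently from $V_W^n$, and set
\begin{align*}
P&=\frac1N\sum_mV^n_{X|W}(\cdot|W^n(m))\times V^n_{Y|W}(\cdot|W^n(m)),\\
Q&=\frac1N\sum_mV^n_{Z|W}(\cdot|W^n(m)).
\end{align*}
The first is the output of a code. By convexity, $\E D(Q\|P)\le nI_V(X;Y|W)$. Since $\E Q=V_Z^n$,
\[
\E D(Q\|\pi^n)=nD(V_Z\|\pi)+\E D(Q\|V_Z^n).
\]
Let $\imath_n$ be the information density of $(W^n,Z^n)\sim V^n$. Apply Jensen's inequality to the $N-1$ codewords that did not generate $Z^n$, as in \cite{Hayashi}. This gives
\begin{align*}
\E D(Q\|V_Z^n)&\le\E\log(1+\e^{\imath_n}/N)\\
&\le n[I_V(Z;W)-R]^++o(n),
\end{align*}
where the second step is the $L^1$ law of large numbers. For $\alpha<1$, \eqref{eq:V1} now gives
\[
\E D_\alpha(P\|\pi^n)\le n\{G_R(V)+c_\alpha I_V(X;Y|W)\}+o(n).
\]
For $\alpha=1$ we have $V\in\calP^*$, so $Q=P$ and the same bound holds. Some codebook does at least as well as the average.

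\subsection{Orders Above One}

Fix $(P,S,\widehat S)$ with finite objectives
\begin{align*}
a&=D_\alpha(S_Z\|\pi)+c_\alpha D(P\|S),\\
b&=\E d(W)+c_\alpha D(P\|\widehat S),
\end{align*}
where $d(w)=D_\alpha(\widehat S_{Z|W=w}\|\pi)$. Define
\[
\ell_0=\log\frac{dP_W}{dS_W},\quad\ell_1=\log\frac{dP_{X|W}}{dS_{X|W}},\quad\ell_2=\log\frac{dP_{Y|W}}{dS_{Y|W}}.
\]
Define $\hat\ell_1,\hat\ell_2$ in the same way with $\widehat S$. These five functions and $d$ are $P$-integrable.

Fix $\epsilon>0$. Call a sequence \emph{good for} a function if the empirical mean of the function exceeds its $P$-mean by at most $\epsilon$. Let $E_1(w^n)$ be the set of $x^n$ such that $(w^n,x^n)$ is good for $\ell_1$ and $\hat\ell_1$. Define $E_2(w^n)\subseteq\calY^n$ with $\ell_2$ and $\hat\ell_2$. Let $E_0$ be the set of $w^n$ that are good for $\ell_0$ and $d$, and for which both $E_1(w^n)$ and $E_2(w^n)$ have conditional probability at least $1/2$. By the law of large numbers and Markov's inequality, $P_W^n(E_0)\ge1/2$ for large $n$.

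Let $P'$ be the Markov chain $X^n-W^n-Y^n$ whose three factors are those of $P^n$, conditioned on $E_0$, $E_1(w^n)$ and $E_2(w^n)$. Then
\begin{align*}
P'&\le8\,\e^{n(D(P\|S)+3\epsilon)}S^n,\\
P'_{Z^n|w^n}&\le4\,\e^{n(D(P\|\widehat S)+2\epsilon)}\widehat S^n_{Z|W}(\cdot|w^n),
\end{align*}
the second for $P'$-almost every $w^n$. A domination $\mu\le t\nu$ implies $D_\alpha(\mu\|\tau)\le D_\alpha(\nu\|\tau)+c_\alpha\log t$. So, for large $n$,
\begin{align}
D_\alpha(P'_{Z^n}\|\pi^n)&\le n(a+4c_\alpha\epsilon),\label{eq:a}\\
D_\alpha(P'_{Z^n|w^n}\|\pi^n)&\le n(b+4c_\alpha\epsilon).\label{eq:b}
\end{align}

Draw $N$ independent codewords from $P'_{W^n}$, and use the channels of $P'$. Let $f_m$ be the density of $P'_{Z^n|W^n(m)}$ with respect to $\pi^n$. The output has density $f=\frac1N\sum_mf_m$.

Suppose that $\alpha<\infty$. Rosenthal's inequality for independent nonnegative variables \cite{Rosenthal} states that, pointwise,
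\[
\E f^\alpha\le K_\alpha\big\{(\E f_1)^\alpha+N^{1-\alpha}\E f_1^\alpha\big\},
\]
where $K_\alpha$ depends only on $\alpha$. Integrate against $\pi^n$ and use \eqref{eq:a} and \eqref{eq:b}. Some codebook then satisfies
\begin{equation}
D_\alpha(P_{Z^n}\|\pi^n)\le n\max\{a,b-R\}+4nc_\alpha\epsilon+o(n).\label{eq:achbig}
\end{equation}

Suppose that $\alpha=\infty$ and $\calZ$ is finite. Put
\[
t=\e^{4n\epsilon}\max\{\e^{na},\e^{nb}/N\}.
\]
At each $z^n$ in the support of $\pi^n$, the independent variables $f_m/(Nt)$ lie in $[0,1]$, and their means sum to at most $1$. Hence $\E\,\e^{f/t}\le\e^{\e-1}$. By Markov's inequality and a union bound, with positive probability $f\le t(n\log|\calZ|+2)$ everywhere. This again gives \eqref{eq:achbig}.

Letting $\epsilon\downarrow0$ and optimizing the triple proves achievability.

\subsection{Negative Orders on Finite Alphabets}

Call a convex combination of $L$ distributions of the form $p\times q$ an \emph{$L$-mixture}.

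\begin{lem}\label{lem:round}
If $P'$ is an $L$-mixture and $L\le N$, then some code with $N$ messages has output $P\ge(1-L/N)P'$.
\end{lem}

\begin{IEEEproof}
Assign $\lceil(N-L)\lambda\rceil$ messages to each component of weight $\lambda$. This uses at most $N$ messages. Assign any remaining ones to the first component.
\end{IEEEproof}

On any alphabets, $\gamma_Q$ is convex by time sharing, and
\[
I_Q(X;Y)-R\le\gamma_Q(R)\le I_Q(X;Y)=\gamma_Q(0).
\]
The first inequality is $I(X;Y)\le I(X;Y|W)+I(Z;W)$. Thus, for $\alpha<0$, $F_\alpha$ is convex and $F_\alpha(R)\le F_\alpha(0)\le F_\alpha(R)+R$. Being finite at one point, it is finite everywhere and continuous on $(0,\infty)$.

Now let $\calZ$ be finite and $0<R'<R$. For each $n$-type $Q$, take $V$ attaining $\gamma_Q(R')$ with $|\calW|\le|\calZ|+3$. Round $V$ to a joint $n$-type with the same $Z$-marginal. This changes all entropies by $o(1)$, uniformly in $Q$.

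By the type covering lemma \cite{CK}, there is a set of $\e^{nI_V(Z;W)+o(n)}$ sequences $w^n$ such that every $z^n$ of type $Q$ has joint type $V$ with one of them. Mix the distributions $V_{X|W}^n(\cdot|w^n)\times V_{Y|W}^n(\cdot|w^n)$ uniformly over this set, and then uniformly over the types. We have
\begin{align*}
&I_V(Z;W)+H_V(X|W)+H_V(Y|W)\\
&\qquad=H(Q)+I_V(X;Y|W).
\end{align*}
So Lemma~\ref{lem:round} gives a code of rate $R$ such that, on the type class of every $Q\ll\pi$,
\[
\pi^n(z^n)/P(z^n)\le\e^{n(\gamma_Q(R')-D(Q\|\pi))+o(n)}.
\]
This settles $\alpha=-\infty$ with the value $F_\alpha(R')$. The type class has $\pi^n$-probability at most $\e^{-nD(Q\|\pi)}$. For $\alpha=-s>-\infty$, summing over the types gives
\[
\frac1{1+s}\log\sum_{z^n}\pi^n\Big(\frac{\pi^n}{P}\Big)^s\le nF_\alpha(R')+o(n).
\]
The left side is $|D_\alpha(P\|\pi^n)|$. Finally let $R'\uparrow R$.

\subsection{Finite Negative Orders on Arbitrary Alphabets}

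Let $\alpha=-s$ with $0<s<\infty$, and put $\beta=1+s$. Take $\calX=\calY=\K$ as in Section~\ref{sec:cantor}.

\emph{Step 1: Quantization does not increase $F_\alpha$.} Given $\bar Q\ll\pi_{[j]}$, distribute the mass of each cell in proportion to $\pi$. The resulting $Q$ has $D(Q\|\pi)=D(\bar Q\|\pi_{[j]})$. Also $\gamma_Q\ge\gamma_{\bar Q}$, by data processing. Hence $F_\alpha(\cdot\,;\pi_{[j]})\le F_\alpha(\cdot\,;\pi)$.

\emph{Step 2: A dominating product distribution.} For $\bar\mu,\bar\nu$ of full support on $\{0,1\}^j$,
\[
|D_\alpha(\bar\mu\times\bar\nu\|\pi_{[j]})|=\max_{\bar Q\ll\pi_{[j]}}\{c_\alpha D(\bar Q\|\bar\mu\times\bar\nu)-D(\bar Q\|\pi_{[j]})\}.
\]
The expression in braces is convex in $(\bar\mu,\bar\nu)$. It is concave in $\bar Q$, because $c_\alpha\le1$. By the minimax theorem (compare \cite{LP}), the infimum over $(\bar\mu,\bar\nu)$ is $F_\alpha(0;\pi_{[j]})\le F_\alpha(0;\pi)<\infty$.

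Apply Fact~\ref{fact} to the functions $(\mu,\nu)\mapsto D_\beta(\pi_{[j]}\|(\mu\times\nu)_{[j]})$ on $\calP(\K)^2$. It gives $\lambda=\mu\times\nu$ with $D_\beta(\pi\|\lambda)<\infty$. That is, $h:=d\pi/d\lambda\in L^\beta(\lambda)$.

\emph{Step 3: Expansion.} For a distribution $P$ with density $p$ with respect to $\lambda^n$, and for $f\ge0$, put
\[
\|f\|_P:=\Big(\int f^\beta p^{-s}\,d\lambda^n\Big)^{1/\beta}.
\]
This is monotone and subadditive in $f$, and it is multiplicative over products. If $P\ge P'/t$ with $t\ge1$, then $\|f\|_P\le t\|f\|_{P'}$. Moreover,
\[
\log\|h^{\otimes n}\|_P=|D_\alpha(P\|\pi^n)|.
\]

Fix $R'>0$ and $\delta\in(0,1/2)$ with $R'+H_2(\delta)<R$. Choose $\eta\in(0,1)$ with $2\|h\|_\beta\,\eta^\delta\le1$. Let $h_j$ be the conditional expectation of $h$ under $\lambda$, given the first $j$ bits at each terminal. Then $\|h_j\|_\beta\le\|h\|_\beta$. By martingale convergence, we can fix $j$ such that $g:=|h-h_j|$ has $\|g\|_\beta\le\eta$. Now
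\[
h^{\otimes n}\le\sum_{T\subseteq\{1,\dots,n\}}f_T,\qquad f_T:=\prod_{i\notin T}h_j(z_i)\prod_{i\in T}g(z_i).
\]
Since $\|h\|_\beta\ge1$, the terms with $|T|>\delta n$ satisfy
\begin{equation}
\Big\|\sum_{|T|>\delta n}f_T\Big\|_{\lambda^n}\le2^n\|h\|_\beta^n\,\eta^{\delta n}\le1.\label{eq:tail}
\end{equation}

For $|T|\le\delta n$, define $P_T$ as follows. On the coordinates in $T$, use $\lambda$. On the others, use an asymptotically optimal rate-$R'$ code for $\pi_{[j]}$, whose alphabets are the cells of positive $\mu$- and $\nu$-measure. Each terminal then refines its cell symbols according to $\mu$ or $\nu$. By the finite-alphabet case and Step~1, uniformly in $T$,
\begin{equation}
\|f_T\|_{P_T}\le\e^{nF_\alpha(R')+o(n)}.\label{eq:bulk}
\end{equation}

Mix $\lambda^n$ and the $P_T$ with equal weights. There are $t\le\e^{nH_2(\delta)}+1$ of them, so the result is an $L$-mixture with $L\le t\,\e^{nR'}\le N/2$ for large $n$. By Lemma~\ref{lem:round}, some code $P$ of rate $R$ is at least $1/(2t)$ times each of them. Then \eqref{eq:tail} and \eqref{eq:bulk} give
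\[
\|h^{\otimes n}\|_P\le2t^2\,\e^{nF_\alpha(R')+o(n)}.
\]
So $\limsup\frac1n\Delta_{n,\alpha}(R)\le F_\alpha(R')+2H_2(\delta)$. Let $\delta\downarrow0$ and then $R'\uparrow R$. This completes the proof of Theorem~\ref{thm:main}.

\section{Proofs of the Corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:zero}}

For $\alpha\in(0,1]$, the infimum in \eqref{eq:Fmid} is attained, by the cardinality bound and lower semicontinuity. It is zero exactly when some $V\in\calP^*$ has $V_Z=\pi$ and $I_V(Z;W)\le R$.

For $\alpha<0$, $F_\alpha(R)=0$ means that $c_\alpha\gamma_Q(R)\le D(Q\|\pi)$ for all $Q$. The function $\gamma_Q$ is nonincreasing, and it is continuous on $(0,\infty)$. So this condition is $R\ge\Gamma_\alpha$.

Let $\alpha>1$. If $P_Z=\pi$, the choice $S=P$ gives $A_\alpha(P)=0$. Hence $F_\alpha(R)=0$ for $R\ge\Gamma_\alpha$.

Conversely, suppose that $F_\alpha(R)=0$. Take finite $P^k$ with $A_\alpha(P^k)\to0$ and $\limsup B_\alpha(P^k)\le R$. By \eqref{eq:dA}, $D(P_Z^k\|\pi)\to0$. So $t_kP^k_Z\le\pi$ for some $t_k\le1$ with $t_k\to1$. As in \cite{YT20c}, complete $t_kP^k$ to a member of $\calP^*$ with marginal $\pi$, using new values of $W$ that determine $Z$. By \eqref{eq:dB},
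\[
\Gamma_\alpha\le t_kB_\alpha(P^k)+(1-t_k)\max_{z:\pi(z)>0}\log\frac1{\pi(z)}.
\]
Hence $\Gamma_\alpha\le R$.

In all cases Theorem~\ref{thm:main} gives $\widetilde T_\alpha=\Gamma_\alpha$. We also have $\widetilde T_\alpha\le T_\alpha\le\Gamma_\alpha$ by \cite[Theorem~1]{Yu24}.

\subsection{Proof of Corollary~\ref{cor:mem}}

Write $n=mk+r$ with $0\le r<k$. By \eqref{eq:mix}, $\pi^{(n)}$ is within a factor $b^m$ of $(\pi^{(k)})^m\times\pi^{(r)}$. Replacing one target by the other changes $D_\alpha$ by at most $m\log b$.

For a lower bound, discard the last $r$ symbols and apply Theorem~\ref{thm:main} to $\pi^{(k)}$ at rate $nR/m\to kR$. Here $F_\alpha$ is continuous in the rate: it is $1$-Lipschitz for $\alpha>0$, and finite and convex for $\alpha<0$.

For an upper bound, extend a code for $(\pi^{(k)})^m$ by a fixed distribution on the last $r$ symbols. Use a point mass in the support of $\pi^{(r)}$ if $\alpha>0$, and the uniform distribution if $\alpha<0$. This adds $O(1)$ to the divergence.

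Thus the upper and lower limits both lie within $(\log b)/k$ of $F_\alpha(kR;\pi^{(k)})/k$. As $k$ is arbitrary, they coincide.

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

We may take $X$ and $Y$ to have mean zero and variance one.

\subsection{Proof of Part (ii)}

It suffices to treat $\alpha=-\infty$. Put
\[
U=\frac{X+Y}{\sqrt{2(1-\rho)}},\qquad U'=\frac{X-Y}{\sqrt{2(1-\rho)}},\qquad\sigma=\e^C.
\]
Under $\pi$, $U$ and $U'$ are independent, with variances $\sigma^2$ and $1$. Under any Gaussian law of $(U^n,U'^n)$ whose covariance is a multiple of the identity, $X^n$ and $Y^n$ are independent.

For $w\in\mathbb R^n$, let $P_w$ be the law with $U^n\sim\mathcal N(w,I)$ and, independently, $U'^n\sim\mathcal N(0,I)$. Then
\[
\ell(w,u):=\log\frac{dP_w}{d\pi^n}=nC+\frac{|u|^2}{2\sigma^2}-\frac{|u-w|^2}2.
\]
Fix $\tau\in(0,1)$ with $C+3\tau\le R$. Put $t=|u|^2/(n\sigma^2)$ and $t_0=4+4\log(2\sigma)$. We build one mixture for each of three regions. Below, $c$ denotes positive constants independent of $n$ and $u$.

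\emph{Region 1: $|t-1|\le\tau$.} Let $W\sim\mathcal N(0,(\sigma^2-1)I)$. For fixed $u$, $\e^{\ell(W,u)}$ is a probability density with respect to the law of $W$. Under the tilted law,
\[
u-W\sim\mathcal N(\sigma^{-2}u,(1-\sigma^{-2})I).
\]
The tilted mean of $\ell/n$ is therefore
\[
C+\tfrac12(t-1)(1-\sigma^{-2})\le C+\tau/2.
\]
By chi-square concentration, the event
\[
E_u=\{\ell(W,u)\le n(C+\tau),\ |u-W|\le n\}
\]
has tilted probability at least $1-\e^{-cn}$, uniformly over the region.

Draw $L=\lceil\e^{n(C+2\tau)}\rceil$ independent copies of $W$. By the Chernoff bound, the sample mean of $\e^{\ell}1_{E_u}$ is at least $(1-\e^{-n\tau/4})(1-\e^{-cn})$, except with probability $\exp(-\e^{n\tau/2}/4)$. Take a union bound over an $\e^{-n}$-net of the region, which has $\e^{O(n^2)}$ points. When $|u-w|\le n$, moving $u$ by $\e^{-n}$ changes $\ell(w,u)$ by $O(n\e^{-n})$. So some $L$-mixture $P_1$ satisfies $P_1\ge(1-\e^{-cn})\pi^n$ throughout Region~1.

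\emph{Region 2: $|t-1|>\tau$ and $t\le t_0$.} Fix a small $r_0\in(0,\min\{C,\tau\})$. For each integer $1\le k\le nt_0+1$ and each $r=\pm r_0$, cover the ball of radius $\sigma\sqrt k$ about the origin by balls of radius $\e^{-r}\sqrt k$. By Rogers' theorem \cite{Rogers}, $O(n^{5/2})\e^{n(C+r)}$ balls suffice. Let $P_2$ mix the $P_w$ uniformly over the centres of each cover, and then uniformly over the covers.

Given $u$, use $k=\lfloor nt\rfloor+1$, and let $r$ have the sign of $t-1$. Then
\begin{align*}
\frac1n\log\frac{dP_2}{d\pi^n}&\ge\frac t2(1-\e^{-2r})-r-o(1)\\
&\ge\tau r_0-O(r_0^2)-o(1).
\end{align*}
For small $r_0$, this gives $P_2\ge\e^{\kappa n}\pi^n$ on Region~2, for some $\kappa\in(0,1)$ and all large $n$.

\emph{Region 3: $t>t_0$.} Let $P_3=\mathcal N(0,2\sigma^2I_{2n})$ in the coordinates $(U^n,U'^n)$. Then
\[
\frac1n\log\frac{dP_3}{d\pi^n}\ge\frac t4-\log(2\sigma)\ge1.
\]

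Mix $P_1,P_2,P_3$ with weights $1-2\e^{-\kappa n},\e^{-\kappa n},\e^{-\kappa n}$. The result has at most $\e^{n(C+2\tau)+o(n)}$ components, and it is at least $(1-\e^{-cn})\pi^n$ everywhere. By Lemma~\ref{lem:round}, a code of rate $R$ has the same property with a smaller $c$. Hence $\Delta_{n,-\infty}(R)=O(\e^{-cn})$.

\subsection{Proof of Part (i)}

Let $Q^{\rm G}$ be a centred Gaussian law with correlation coefficient $\tanh z$. Sula and Gastpar \cite[Theorem~3]{SG} determined its relaxed Wyner common information. In our notation their result is
\[
\gamma_{Q^{\rm G}}(R)=\log\cosh\big([|z|-R]^+\big),
\]
attained by a jointly Gaussian $V^{\rm G}$. For fixed $z$, $D(Q^{\rm G}\|\pi)$ is smallest when both variances equal $(1-\rho^2)/(1-\rho\tanh z)$. Its value there is $\log\cosh(z-C)$.

Now let $Q$ be any law with $D(Q\|\pi)<\infty$. Its second-moment matrix is finite and nonsingular. Let $Q^{\rm G}$ be the centred Gaussian law with this matrix. Then
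\[
D(Q\|\pi)=D(Q\|Q^{\rm G})+D(Q^{\rm G}\|\pi).
\]
The law $V=QV^{\rm G}_{W|Z}$ has the same second moments as $V^{\rm G}$. Therefore
\begin{align*}
I_V(Z;W)&\le\E_V\log\big(dV^{\rm G}_{W|Z}/dV^{\rm G}_W\big)\le R,\\
I_V(X;Y|W)&\le D(V\|V^{\rm G}_WV^{\rm G}_{X|W}V^{\rm G}_{Y|W})\\
&=D(Q\|Q^{\rm G})+\gamma_{Q^{\rm G}}(R).
\end{align*}
Since $c_\alpha\le1$, Gaussian laws suffice in \eqref{eq:Fneg}. Thus
\[
F_\alpha(R)=\sup_z\big\{c_\alpha\log\cosh\big([|z|-R]^+\big)-\log\cosh(z-C)\big\}.
\]
Replacing $z$ by $\max\{|z|,C\}$ does not decrease the objective. For $R\le C$, this gives \eqref{eq:gauss} with $v=z-C$. Theorem~\ref{thm:main} then proves part (i) for finite $\alpha$.

For $\alpha=-\infty$, the supremum is $C-R$, and the converse in Section~\ref{sec:low} applies. For achievability, take the code of part (ii) at a rate $R_1>C$. Split its messages into at most $N/2$ groups, each of size at most $k=O(\e^{n(R_1-R)})$. The average of $p_m\times q_m$ over a group is at most $k$ times the product of its two marginals. Replace each group by that product and apply Lemma~\ref{lem:round}. This gives
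\[
\Delta_{n,-\infty}(R)\le n(R_1-R)+O(1).
\]
Let $R_1\downarrow C$ to finish part (i).

Finally, \eqref{eq:gauss} is positive for $R<C$, as the choice $v=0$ shows. Together with part (ii), this gives $T_\alpha=\widetilde T_\alpha=C$.

\begin{thebibliography}{99}
\bibitem{Wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.
\bibitem{YT18} L.~Yu and V.~Y.~F. Tan, ``Wyner's common information under R\'enyi divergence measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, 2018.
\bibitem{YT20c} L.~Yu and V.~Y.~F. Tan, ``Corrections to `Wyner's common information under R\'enyi divergence measures','' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020.
\bibitem{YT20} L.~Yu and V.~Y.~F. Tan, ``On exact and $\infty$-R\'enyi common informations,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, 2020.
\bibitem{KLE} G.~R. Kumar, C.~T. Li, and A.~El~Gamal, ``Exact common information,'' in \emph{Proc. IEEE ISIT}, 2014.
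\bibitem{Yu24} L.~Yu, ``R\'enyi common information for doubly symmetric binary sources,'' arXiv:2407.06132, 2024.
\bibitem{Yu26g} L.~Yu, ``Exact common information and exact channel synthesis for correlated Gaussian sources,'' arXiv:2608.26012, 2026.
\bibitem{Yu26} L.~Yu, ``Exact common information and exact channel synthesis for correlated discrete sources,'' arXiv:2609.24120, 2026.
\bibitem{YT19} L.~Yu and V.~Y.~F. Tan, ``R\'enyi resolvability and its applications to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.
\bibitem{Yu25} L.~Yu, ``R\'enyi resolvability, noise stability, and anti-contractivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~8, 2025.
\bibitem{LP} A.~Lapidoth and C.~Pfister, ``Two measures of dependence,'' \emph{Entropy}, vol.~21, no.~8, 2019.
\bibitem{SG} E.~Sula and M.~Gastpar, ``On Wyner's common information in the Gaussian case,'' arXiv:1912.07083, 2019.
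\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
\bibitem{EH} T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\bibitem{Hayashi} M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
\bibitem{Rosenthal} H.~P. Rosenthal, ``On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables,'' \emph{Israel J. Math.}, vol.~8, 1970.
\bibitem{Rogers} C.~A. Rogers, ``Covering a sphere with spheres,'' \emph{Mathematika}, vol.~10, 1963.
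\end{thebibliography}
\end{document}
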